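# Application of Prony's method to sums of normal functions with unequal widths: a moment scheme and lower bounds for exact linear schemes

Claude

*Autonomous unpublished manuscript*

**MSC:** 65D10, 62J02, 15A03, 44A60

**Keywords:** Sum of normal functions; Initial approximation; Prony's method; Method of moments; Operator scaling; Grain-size distribution

## Abstract

Prony's method finds the parameters of an exponential sum from the kernel of a matrix that is linear in the data. Exact schemes of this kind, based on fixed linear measurements, are studied for a sum of $I$ normal functions with unknown weights, centres and individual widths. If the data are values of the curve, it is proved that the matrix must have size at least $2^{I-1}$, however many nodes are used. For any $N$ linear measurements, subject to a mild regularity condition, the size is at least $\exp((I-1)/(2\sqrt N))$. Polynomial size therefore requires at least a constant multiple of $I^2/\ln^2 I$ measurements. This is sharp up to the logarithmic factor: a scheme of size $2I^2+I-1$ is constructed which recovers every such sum from $2I^2+3I-2$ exact moments, with no starting value or separation condition. For positive weights and parameters in a known compact set, a variant is consistent as the errors in the moments and a mesh size tend to zero.

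## 1. Introduction

The grain-size curve of a loess, lake or marine sample usually has several peaks, and each peak is read as the record of one mode of transport [1,2]. To use this record, the curve has to be split into its components. Chen, Lv and Qiao [1] take the components to be lognormal. In the variable $x=\ln t$, where $t$ is the grain size, the curve is then

$$f(x)=\sum_{i=1}^{I}c_i\,g_{a_i,s_i}(x),\qquad g_{a,s}(x)=\frac{1}{\sqrt{2\pi s}}\exp\left[-\frac{(x-a)^2}{2s}\right],\tag{1.1}$$

with weights $c_i$, centres $a_i$ and variances $s_i$. They fit (1.1) in the least squares (LS) sense by gradient descent, and they single out two difficulties: the existence of the LS estimate (see also [3]) and the choice of an initial approximation. They approach the second by linearization, and it is the subject of this paper.

For sums of exponentials there is an exact linearization, due to Prony [4], which is a standard source of initial approximations [5]. The samples are arranged in a Hankel matrix. A vector in its kernel annihilates each term of the sum separately, so the terms can be found one by one. Two questions arise for the model (1.1):

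(1) Can a sum of normal functions with unknown, unequal widths be linearized in this way from its sampled values?

(2) If not, which measurements of the curve allow it, and how many are needed?

When the width is common and known, Prony's method applies after a rescaling of the samples [6–8]. General frameworks for such extensions were given by Stampfer and Plonka [7], Cuyt and Lee [8], and Kunis, Römer and von der Ohe [9]. Chrétien and Tyagi [10] treated several known widths approximately. Lindsay [11] handled a common unknown width by means of moment matrices.

For unequal unknown widths, Pearson [12] solved the moment equations when $I=2$. The work of Kalai, Moitra and Valiant [13,14] shows that the moments of orders $0,\dots,4I-2$ determine (1.1), and $3I+2$ moments suffice for a generic mixture density [15]. In these works the parameters are found by exhaustive search or by homotopy continuation, at a cost exponential in $I$. We know of no earlier lower bound for Prony-type methods for this model.

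In this paper we answer both questions for exact schemes whose matrix is linear in fixed measurements. From values of the curve, every such scheme has exponential size. Moreover, no matrix has the rank additivity of the Hankel matrix, even for two components. From about $2I^2$ moments, a scheme of polynomial size exists and works for every sum (1.1). No choice of measurements improves this count by more than a factor of order $\ln^2 I$ while keeping the size polynomial. Thus linearization needs nearly quadratically many measurements, although linearly many determine the curve.

Several of our tools have a history.

- Scaling a family of matrices to a balanced form goes back to Kempf and Ness [16] and Gurvits [17]. Scaling followed by a trace estimate was used for rank bounds in [18,19].
- The closest precedent for Theorem 3.2 is the work of Lovitz [20], who used the same scaling to bound the power of linear flattenings of three-way tensors. For general barriers to rank methods see [21].
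- Finding a differential equation from moments appears in Batenkov [22]. Finding the terms of a sum among the solutions of such an equation appears in García-Marco, Koiran and Pecatte [23].
- Lemma 4.1 extends the heat-flow count of sign changes in [13].

The main new steps are the reduction of arbitrary measurements to moments, the matrix inequality for Hermite functions in Lemma 3.2, and the exact count in Theorem 4.1.

In Section 2 the linearization problem is formulated. In Section 3 we state and prove the lower bounds (Theorem 3.1). In Section 4 we construct the moment scheme (Theorem 4.1), and in Section 5 we use it to obtain an initial approximation from perturbed data. Section 6 contains the conclusions.

## 2. The linearization problem

Write $\theta=(a,s)$ and $\Omega=\mathbb R\times(0,\infty)$. Let $\mathcal G$ be the complex linear span of the functions $g_\theta$, $\theta\in\Omega$. In (1.1) the pairs $\theta_i=(a_i,s_i)$ are distinct, and we abbreviate $g_i=g_{\theta_i}$. The norm of a matrix is the Frobenius norm.

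**Definition 2.1.** A *measurement* is a linear functional $\ell$ on $\mathcal G$ such that $u(a,s)=\ell(g_{a,s})$ is real analytic on $\Omega$ and satisfies

$$\partial_su=\tfrac12\,\partial_a^2u.\tag{2.1}$$

Since $g_{a,s}(x)$ itself satisfies (2.1), this is only a regularity condition. Every tempered distribution is a measurement. Examples are values, derivatives, integrals over size classes, moments and values of the Fourier transform.

**Definition 2.2.** A *linear scheme* is a map

$$M(f)=\sum_{n=1}^{N}\ell_n(f)A_n,$$

where the $\ell_n$ are fixed measurements and the $A_n$ are fixed complex $p\times q$ matrices. Its *size* is $\min(p,q)$. It *resolves* the sum (1.1) if

- **(P1)** every $v\in\ker M(f)$ satisfies $M(g_i)v=0$ for $i=1,\dots,I$;
- **(P2)** there are $v\in\ker M(f)$ and $\theta\in\Omega$ with $M(g_\theta)v\ne0$.

It is a *Prony scheme of order $I$* if it resolves (1.1) for a set of parameters of positive Lebesgue measure in $(0,\infty)^I\times\Omega^I$.

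Condition (P1) is the annihilating property on which Prony's method rests. It replaces a problem in $3I$ unknowns by the equation $M(g_\theta)v=0$ in two unknowns. Condition (P2) says that this equation is not vacuous. We do not require a Hankel structure, equidistant nodes or success for all parameters.

The Hankel matrix has a further property, which matrix pencil methods use: each term of the sum contributes its own rank. We call a linear scheme *additive of order $I$* if

$$\operatorname{rank}M(f)=\sum_{i=1}^I\operatorname{rank}M(g_i)>0$$

for a set of parameters of positive measure.

Finally, a scheme *uses values* if its measurements are $f(x_1),f(x_2),\dots$ at finitely many distinct real nodes, possibly together with the total mass $\int f$. The total mass is included because a grain-size curve is normalized.

## 3. The lower bounds

**Theorem 3.1.** *Let $M$ be a Prony scheme of order $I$.*

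*(a) If $M$ uses values, its size is at least $2^{I-1}$.*

*(b) If $M$ uses any $N$ measurements, its size is at least $\exp\big((I-1)/(2\sqrt N)\big)$. In particular, if $I\ge2$ and the size is at most $I^C$ with $C>0$, then*

$$N\ge\frac{(I-1)^2}{4C^2\ln^2I}.$$

The theorem will follow from a comparison between the rank on an arbitrary sum and the rank on one normal function.

**Theorem 3.2.** *Let $M$ be a linear scheme and put $r=\max_{\theta\in\Omega}\operatorname{rank}M(g_\theta)$. Let $f\in\mathcal G$, and suppose that $R=\operatorname{rank}M(f)\ge1$.*

*(a) If $M$ uses values, then $R<2r$.*

*(b) If $M$ uses any $N$ measurements, then $R\le2\sqrt N\,r$.*

**Corollary 3.1.** *No scheme that uses values is additive of order $I\ge2$. An additive scheme of order $I$ needs at least $I^2/4$ measurements.*

**Proof.** By analyticity, $\operatorname{rank}M(g_\theta)=r$ for almost every $\theta$. So an additive scheme has $R=Ir>0$ for some $f$, and Theorem 3.2 applies. □

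For the proof of Theorem 3.2 we need two lemmas. A finite family of $R\times R$ matrices $B_n$ is called *balanced* if

$$\sum_nB_nB_n^*=\sum_nB_n^*B_n=\mathrm{Id}.$$

Balanced families with a given $R$ and a given number of members form a compact set. The first lemma is known [16,17]; we include its short proof.

**Lemma 3.1.** *Suppose that some linear combination of the matrices $A_n$ has rank $R\ge1$. Then there is a balanced family of $R\times R$ matrices $B_n$ such that*

$$\operatorname{rank}\sum_ny_nB_n\le\operatorname{rank}\sum_ny_nA_n\quad\text{for every complex vector }y.\tag{3.1}$$

**Proof.** Passing to a submatrix, we may assume that the $A_n$ are $R\times R$ and that $\det\sum y_n^0A_n\ne0$ for some $y^0$. Let $\mathcal O$ be the closure of the set of families $(UA_nV)_n$ with $\det U=\det V=1$. This set is invariant under the same transformations. Every $B\in\mathcal O$ satisfies (3.1), and $B\neq0$ because $\det\sum y_n^0B_n=\det\sum y_n^0A_n$.

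Choose $B\in\mathcal O$ minimizing $\sum\|B_n\|^2$. For a traceless Hermitian matrix $X$, differentiating $\sum\|e^{tX}B_n\|^2$ at $t=0$ gives $\operatorname{tr}(X\sum B_nB_n^*)=0$. Hence $\sum B_nB_n^*$ is a multiple of the identity. In the same way, so is $\sum B_n^*B_n$. The two sums have the same positive trace, so a scalar multiple of $B$ is balanced. □

Define the heat polynomials $h_n$ and the Hermite functions $\psi_n$ by

$$\sum_{n\ge0}h_n(a,s)\frac{z^n}{n!}=e^{az+sz^2/2},\qquad\sum_{n\ge0}\psi_n(x)\frac{z^n}{\sqrt{n!}}=\pi^{-1/4}e^{-x^2/2+\sqrt2xz-z^2/2}.\tag{3.2}$$

We use the standard identities $\int\psi_n^2\,dx=1$ and $\int x^2\psi_n^2\,dx=n+\frac12$.

**Lemma 3.2.** *Let $B_0,\dots,B_{N-1}$ be a balanced family of $R\times R$ matrices, and put*

$$Z(x,\varphi)=\sum_{n=0}^{N-1}e^{\mathrm in\varphi}\psi_n(x)B_n.$$

*Then*

$$J:=\frac1{2\pi}\int_0^{2\pi}\!\!\int_{\mathbb R}\operatorname{tr}\big[(ZZ^*)^2\big]\,dx\,d\varphi\le C_0R,\qquad C_0=\frac4{\pi\sqrt{2\pi}}.$$

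The point is that $C_0$ does not depend on $N$. For scalar coefficients, $J$ is the resonant quartic form of the harmonic oscillator, studied by Fennell [24].

**Proof.** *Step 1: the coefficients.* Put $B_n=0$ for $n\ge N$. Then

$$J=\sum_{\mathbf n}T_{\mathbf n}\operatorname{tr}(B_{n_1}B_{n_2}^*B_{n_3}B_{n_4}^*),$$

where $T_{\mathbf n}=\int\psi_{n_1}\psi_{n_2}\psi_{n_3}\psi_{n_4}\,dx$ if $n_1+n_3=n_2+n_4$, and $T_{\mathbf n}=0$ otherwise.

Multiply four copies of the second series in (3.2), taken at $z_1e^{\mathrm i\varphi}$, $z_2e^{-\mathrm i\varphi}$, $z_3e^{\mathrm i\varphi}$ and $z_4e^{-\mathrm i\varphi}$. Integration in $x$ gives

$$\frac1{\sqrt{2\pi}}\exp\left[\frac{(z_1+z_3)(z_2+z_4)}2-\frac{e^{2\mathrm i\varphi}U^2+e^{-2\mathrm i\varphi}V^2}4\right],$$

where $U=z_1-z_3$ and $V=z_2-z_4$. The factor depending on $\varphi$ has the mean value

$$\sum_{k\ge0}\frac{(UV/4)^{2k}}{(k!)^2}=\frac1\pi\int_0^\pi e^{(UV/2)\cos\omega}\,d\omega.$$

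Writing $\tau=\cos^2(\omega/2)$, we obtain

$$\sum_{\mathbf n}T_{\mathbf n}\prod_{\nu=1}^4\frac{z_\nu^{n_\nu}}{\sqrt{n_\nu!}}=\frac1{\pi\sqrt{2\pi}}\int_0^\pi e^{\tau(z_1z_2+z_3z_4)+(1-\tau)(z_1z_4+z_2z_3)}\,d\omega.\tag{3.3}$$

Let $T_{\mathbf n}^\tau$ be the coefficients of the integrand in (3.3), normalized as on the left. Then

$$J=\frac1{\pi\sqrt{2\pi}}\int_0^\pi Q_\tau(B)\,d\omega,\qquad Q_\tau(B)=\sum_{\mathbf n}T^\tau_{\mathbf n}\operatorname{tr}(B_{n_1}B_{n_2}^*B_{n_3}B_{n_4}^*).$$

*Step 2: a bound for $Q_\tau$.* Let $0<\tau<1$ and $w_{jk}=\binom{j+k}{j}\tau^j(1-\tau)^k$. Expand the integrand of (3.3) in the products $(z_1z_2)^j(z_3z_4)^m(z_1z_4)^k(z_2z_3)^l$. Such a product contributes $\sqrt{w_{jk}w_{jl}w_{ml}w_{mk}}$ to $T^\tau_{\mathbf n}$, where $\mathbf n=(j+k,\,j+l,\,m+l,\,m+k)$. Therefore

$$Q_\tau(B)=\sum_{k,l\ge0}\Big\|\sum_{j\ge0}\sqrt{w_{jk}w_{jl}}\;B_{j+k}B_{j+l}^*\Big\|^2.$$

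The binomial series give $\sum_{j\ge0}w_{jl}=1/(1-\tau)$ and $\sum_{j+k=n}w_{jk}=1$. By the Cauchy–Schwarz inequality,

$$Q_\tau(B)\le\frac1{1-\tau}\sum_{j,k,l}w_{jk}\|B_{j+k}B_{j+l}^*\|^2\le\frac1{1-\tau}\sum_{n,n'}\|B_nB_{n'}^*\|^2=\frac R{1-\tau}.$$

The last equality holds because the double sum equals $\operatorname{tr}[(\sum B_n^*B_n)^2]$.

*Step 3: symmetry.* A cyclic shift of $z_1,\dots,z_4$ interchanges $\tau$ and $1-\tau$ in the integrand of (3.3). By cyclicity of the trace, $Q_\tau(B)=Q_{1-\tau}(B^*)$, where $B^*=(B_n^*)_n$ is again balanced. Hence also $Q_\tau(B)\le R/\tau$. Using the smaller of the two bounds,

$$\int_0^\pi Q_\tau(B)\,d\omega\le2R\int_0^{\pi/2}\frac{d\omega}{\cos^2(\omega/2)}=4R.\qquad\square$$

**Proof of Theorem 3.2.** Each non-zero eigenvalue $\mu$ of a matrix $ZZ^*$ satisfies $2\lambda\mu-\mu^2\le\lambda^2$. Thus, for every matrix $Z$ and every real $\lambda$,

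$$2\lambda\operatorname{tr}(ZZ^*)-\operatorname{tr}\big[(ZZ^*)^2\big]\le\lambda^2\operatorname{rank}Z.\tag{3.4}$$

*(a)* Write $M(f)=(\int f)A_0+\sum_{n\ge1}f(x_n)A_n$, where $A_0$ may be zero, and consider

$$W(t,\alpha,\beta)=tA_0+\sum_{n\ge1}e^{\alpha x_n+\beta x_n^2}A_n.$$

For real $\alpha$ and $\beta<0$, the function $e^{\alpha x+\beta x^2}$ is a multiple of a normal function. Hence each minor of $W$ of order $r+1$ vanishes at

$$t=\sqrt{\pi/|\beta|}\;e^{\alpha^2/(4|\beta|)}.$$

For fixed $\beta$, such a minor is a polynomial in $t$ whose coefficients are finite linear combinations of functions $e^{\gamma\alpha}$ with $\gamma$ real. As $\alpha\to+\infty$, the displayed value of $t$ outgrows every such function. If some coefficient were not identically zero, the highest such term would dominate. So all the coefficients vanish. Since the minors are entire functions, $\operatorname{rank}W(t,\alpha,\beta)\le r$ for all complex $t,\alpha,\beta$.

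Let $(B_n)$ be given by Lemma 3.1. Put $\xi_0=(1,0,0)$ and $\xi_n=(0,x_n,x_n^2)$ for $n\ge1$. Taking $t=e^{\mathrm i\omega_1}$, $\alpha=\mathrm i\omega_2$ and $\beta=\mathrm i\omega_3$, we see that

$$Z(\omega)=\sum_{n\ge0}e^{\mathrm i\xi_n\cdot\omega}B_n$$

has rank at most $r$ for every $\omega\in\mathbb R^3$.

An unordered pair of real numbers is determined by its sum and its sum of squares. It follows that $\xi_{n_1}+\xi_{n_3}=\xi_{n_2}+\xi_{n_4}$ only if $(n_2,n_4)$ equals $(n_1,n_3)$ or $(n_3,n_1)$. Let $\langle\cdot\rangle$ be the limit of the mean over $[-T,T]^3$ as $T\to\infty$. Then $\langle\operatorname{tr}ZZ^*\rangle=R$. The usual fourth-moment calculation for such frequencies (cf. [25]) gives

$$\big\langle\operatorname{tr}[(ZZ^*)^2]\big\rangle=\operatorname{tr}\Big[\Big(\sum B_nB_n^*\Big)^2\Big]+\operatorname{tr}\Big[\Big(\sum B_n^*B_n\Big)^2\Big]-\sum\|B_nB_n^*\|^2<2R.$$

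Averaging (3.4) with $\lambda=2$ yields $4R-2R<4r$, that is, $R<2r$.

*(b)* We first reduce arbitrary measurements to moments, and then apply Lemma 3.2.

*Step 1: a normal form.* We may assume that the measurements are linearly independent on $\mathcal G$, since otherwise $N$ can be lowered. Number them from $0$ to $N-1$, and put $u_n(\theta)=\ell_n(g_\theta)$.

The functions $u_n(\cdot,1)$ are linearly independent. Indeed, if a combination of the $u_n$ vanishes on the line $s=1$, then by (2.1) all its derivatives vanish there. By analyticity it vanishes on $\Omega$.

The Wronskian of linearly independent analytic functions is not identically zero. So there is a point $\theta_0=(a_0,1)$ at which the matrix $(\partial_a^mu_n)_{0\le m,n<N}$ is invertible. After an invertible linear change of the $\ell_n$, with the compensating change of the $A_n$, we may assume that

$$\partial_a^mu_n(\theta_0)=n!\,\delta_{mn},\qquad0\le m,n<N.$$

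By (2.1), the coefficient of $a^js^k$ in the Taylor series of $u_n(a_0+a,1+s)$ is $\partial_a^{j+2k}u_n(\theta_0)/(2^kj!\,k!)$. Also $h_n(a,s)=n!\sum_{j+2k=n}a^js^k/(2^kj!\,k!)$. Consequently, for each $(a,s)\in\mathbb R^2$,

$$u_n(a_0+\varepsilon a,\,1+\varepsilon^2s)=\varepsilon^nh_n(a,s)+O(\varepsilon^N)\qquad(\varepsilon\to0).\tag{3.5}$$

*Step 2: passage to the limit.* For each $\varepsilon>0$, the matrices $\varepsilon^n\sqrt{n!}\,A_n$ have a linear combination of rank $R$, namely $M(f)$. Lemma 3.1 gives a balanced family $(B_n^\varepsilon)$ of $R\times R$ matrices with

$$\operatorname{rank}\sum_n\frac{u_n(\theta)}{\varepsilon^n\sqrt{n!}}B_n^\varepsilon\le r\qquad(\theta\in\Omega).$$

By compactness, $(B_n^\varepsilon)$ converges along a sequence $\varepsilon\to0$ to a balanced family $(B_n)$. By (3.5),

$$\operatorname{rank}\sum_n\frac{h_n(a,s)}{\sqrt{n!}}B_n\le r$$

for all real $a,s$. The minors are polynomials, so the same holds for all complex $a,s$. From (3.2),

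$$\frac{h_n(\sqrt2xe^{\mathrm i\varphi},-e^{2\mathrm i\varphi})}{\sqrt{n!}}=\pi^{1/4}e^{x^2/2}\,e^{\mathrm in\varphi}\psi_n(x).$$

Hence the matrix $Z(x,\varphi)$ of Lemma 3.2 has rank at most $r$ for all $x$ and $\varphi$.

*Step 3: integration.* Put

$$\lambda(x)=\frac{5C_0}4\max\Big(0,\,1-\frac{x^2}{5N}\Big).$$

For $n<N$ we have

$$\int\lambda\psi_n^2\,dx\ge\frac{5C_0}4\Big(1-\frac{n+1/2}{5N}\Big)\ge C_0,\qquad\int\lambda^2\,dx=\frac53C_0^2\sqrt{5N}.$$

The mean of $\operatorname{tr}ZZ^*$ over $\varphi$ is $\sum\psi_n(x)^2\|B_n\|^2$, and $\sum\|B_n\|^2=R$. Apply (3.4) with $\lambda=\lambda(x)$, average over $\varphi$ and integrate over $x$. By Lemma 3.2,

$$2C_0R-C_0R\le\frac53C_0^2\sqrt{5N}\,r.$$

Since $\frac53\sqrt5\,C_0=1.89\ldots<2$, this gives $R\le2\sqrt N\,r$. □

**Proof of Theorem 3.1.** Put $\kappa=2$ in case (a) and $\kappa=2\sqrt N$ in case (b). For $0\le j\le I$, let

$$k_j=\min_{\theta_1,\dots,\theta_j\in\Omega}\ \dim\bigcap_{i\le j}\ker M(g_{\theta_i}),\qquad k_0=q.$$

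Each minimum is attained outside the zero set of a non-zero analytic minor, hence almost everywhere. We can therefore fix a sum $f$ that is resolved by $M$ and for which $K_j=\bigcap_{i\le j}\ker M(g_i)$ has dimension $k_j$ for every $j$. By (P1) and linearity, $\ker M(f)=K_I$.

For $j<I$, restrict all the matrices $A_n$ to the fixed subspace $K_j$. This gives a linear scheme $M_j$ with the same measurements. Put $e_j=k_j-k_I$. Then $\operatorname{rank}M_j(f)=e_j$, while for every $\theta$,

$$\operatorname{rank}M_j(g_\theta)=k_j-\dim\big(K_j\cap\ker M(g_\theta)\big)\le k_j-k_{j+1}=e_j-e_{j+1}.\tag{3.6}$$

Theorem 3.2 gives $e_j\le\kappa(e_j-e_{j+1})$; when $e_j=0$ this is trivial. Thus

$$e_{j+1}\le(1-1/\kappa)\,e_j.$$

If $e_{I-1}=0$, then (3.6) shows that every $M(g_\theta)$ vanishes on $K_{I-1}\supseteq K_I$, contrary to (P2). So $e_{I-1}\ge1$, and

$$\min(p,q)\ge\operatorname{rank}M(f)=e_0\ge(1-1/\kappa)^{-(I-1)}.$$

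For $\kappa=2$ this is (a). Since $(1-1/\kappa)^{-1}\ge e^{1/\kappa}$, it also gives (b). □

**Remark 3.1.** Part (a) of both theorems also holds for schemes that use finitely many moments of the grain size $t$ itself. Indeed, $\int e^{x_nx}g_{a,s}(x)\,dx=e^{ax_n+sx_n^2/2}$ has the form used in the proof. In contrast, the moments of $x=\ln t$ do admit a small scheme, as we now show.

## 4. Linearization by moments

Put

$$m_n=\int x^nf(x)\,dx,\qquad d=2I-1,\qquad q=\frac{(d+1)(d+2)}2=2I^2+I.$$

Let $M(f)$ be the $(q-1)\times q$ matrix with rows $n=0,\dots,q-2$, columns indexed by the pairs $j,k\ge0$ with $j+k\le d$, and entries

$$M(f)_{n,(j,k)}=(-1)^k\frac{(n+j)!}{(n+j-k)!}\,m_{n+j-k}.\tag{4.1}$$

The entry is zero if $k>n+j$. Only the moments $m_0,\dots,m_{N-1}$ occur, where $N=2I^2+3I-2$.

To a vector $v=(v_{jk})$ we attach the operator

$$L_v=\sum_{j+k\le d}v_{jk}\,x^jD^k,\qquad D=\frac{d}{dx}.$$

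Integration by parts gives

$$(M(f)v)_n=\int x^n\,L_vf\,dx.\tag{4.2}$$

**Theorem 4.1.** *Let $f$ be any sum of at most $I$ distinct normal functions with non-zero real weights. Let $v$ be any non-zero vector in the kernel of the matrix (4.1).*

*(a) $L_v$ annihilates every component of $f$.*

*(b) $L_v$ annihilates at most $2I-1$ normal functions in all.*

*(c) The number of components and all their parameters can be computed from the exact moments $m_0,\dots,m_{N-1}$ by $O(I^6)$ arithmetic operations and comparisons, together with finding the real roots of at most $2I$ polynomials of degree at most $2I-1$.*

*In particular, (4.1) is a Prony scheme of order $I$ and size $2I^2+I-1$.*

Such a vector $v$ always exists, since the matrix has more columns than rows. The proof rests on the following lemma.

**Lemma 4.1.** *Let $I\ge1$ and $d\ge0$ be arbitrary. Let $g_1,\dots,g_I$ be distinct normal functions and $P_1,\dots,P_I$ polynomials of degree at most $d$. If $F=\sum P_ig_i$ satisfies*

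$$\int x^nF\,dx=0\qquad\text{for }0\le n\le I(d+2)-2,$$

*then every $P_i$ is zero.*

**Proof.** Taking real and imaginary parts, we may assume that the $P_i$ are real. If they are not all zero, then $F\not\equiv0$: among the non-zero terms, the one with lexicographically largest $(s_i,a_i)$ dominates as $x\to+\infty$.

Let $S(F)$ be the number of sign changes of $F$, with $S(0)=0$. We claim that

$$S(F)\le I(d+2)-2.\tag{4.3}$$

This proves the lemma. For if $F\not\equiv0$, some polynomial of degree $S(F)$ changes sign exactly where $F$ does, and its integral against $F$ is not zero.

We use two facts. First, a bound on $S$ is preserved under pointwise limits. Second, the normal kernel diminishes variation [26]: if $\mathbb R$ can be divided into $m+1$ consecutive intervals on each of which a finite signed measure $\nu$ has one sign, then $S(g_{0,s}*\nu)\le m$.

We prove (4.3) by induction on $I$. For $I=1$ it reads $S(P_1)\le d$. For $I\ge2$, write $P_ig_i=Q_i(D)g_i$ with $\deg Q_i\le d$, and let $s_I$ be a smallest variance. By the first fact, we may increase the other variances slightly and assume $s_i>s_I$ for $i<I$. Put

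$$F_1=\sum_{i<I}Q_i(D)\,g_{a_i,\,s_i-s_I}.$$

Then $F=g_{0,s_I}*F_1+Q_I(D)g_I$, and $S(F_1)\le(I-1)(d+2)-2$ by induction.

For $\eta>0$, let $\Delta_\eta$ be the backward difference quotient with step $\eta$, and put $E_\eta=[a_I,a_I+d\eta]$. Consider the measure

$$\nu_\eta=\mathbf 1_{\mathbb R\setminus E_\eta}F_1\,dx+Q_I(\Delta_\eta)\,\delta_{a_I}.$$

Its second term is supported on $d+1$ points of $E_\eta$. The complement of $E_\eta$ splits into at most $S(F_1)+2$ intervals on which $F_1$ has one sign. Thus $S(F_1)+d+3$ intervals suffice for $\nu_\eta$, and

$$S(g_{0,s_I}*\nu_\eta)\le S(F_1)+d+2.$$

As $\eta\to0$, the function $g_{0,s_I}*\nu_\eta$ tends to $F$ pointwise. This proves (4.3). □

**Proof of Theorem 4.1.** *(a)* Put $\alpha=a/s$ and $\beta=-1/s$, so that $Dg_\theta=(\alpha+\beta x)g_\theta$. Then

$$L_vg_\theta=P(x;\alpha,\beta)\,g_\theta,\qquad P(x;\alpha,\beta)=\sum_{j+k\le d}v_{jk}\,x^j(D+\alpha+\beta x)^k1,\tag{4.4}$$

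and $P$ has degree at most $d$ in $x$. By (4.2), the moments of $L_vf$ vanish up to order $q-2=I(d+2)-2$. Lemma 4.1 gives $L_vg_i=0$ for each component.

*(b)* The operator $L_v$ is non-zero and has order at most $d$. On an interval where its leading coefficient does not vanish, it has at most $d$ independent solutions. Distinct normal functions are linearly independent on $\mathbb R$, and by analyticity on every interval. This proves (b).

By (4.2) and Lemma 4.1, $M(g_\theta)v=0$ holds if and only if $L_vg_\theta=0$. Hence (a) and (b) imply (P1) and (P2).

*(c)* The computation has four steps.

1. Find a real non-zero $v\in\ker M(f)$ by elimination.
2. Let $e=\max\{j+k:v_{jk}\ne0\}$. The coefficient of $x^e$ in (4.4) is the non-zero polynomial
$$\Lambda(\beta)=\sum_{j+k=e}v_{jk}\beta^k,$$
which does not involve $\alpha$. Find its negative roots.
3. For each such root $\beta$, the coefficients of $P(x;\alpha,\beta)$ with respect to $x$ are polynomials in $\alpha$ of degree at most $d$. By (b), they are not all identically zero. Find the real roots of their greatest common divisor. With $s=-1/\beta$ and $a=\alpha s$, this lists all normal functions annihilated by $L_v$.
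4. Find weights for these at most $2I-1$ functions that reproduce $m_0,\dots,m_{4I-4}$.

By (a), the linear system in Step 4 is solved by the true weights, with weight zero for the other candidates. By Lemma 4.1, applied with constant polynomials and at most $2I-1$ functions, there is no other solution. Step 1 takes $O(q^3)=O(I^6)$ operations, and the remaining arithmetic takes $O(I^5)$. □

**Example 4.1.** For $I=1$, the kernel gives the operator $sD+x-a$. For $I=2$ and $f=c_1e^{-x^2/2}+c_2e^{-x^2}$, the kernel contains the coefficient vector of

$$L=xD^2+(3x^2-1)D+2x^3.$$

Here $\Lambda(\beta)=\beta^2+3\beta+2$, whose roots give the variances $1$ and $1/2$. For the three-component model of [1], the matrix is $20\times21$ and uses 25 moments.

**Remark 4.1.** The factor $2\sqrt N$ in Theorem 3.2(b) is optimal within a factor of four when $N=2I^2+3I-2$. For the scheme (4.1), formula (4.4) gives $r\le2I$. Let $f$ have $I$ components with distinct variances. For each kernel vector of total degree $e$, the polynomial $\Lambda$ has degree at most $e$ and $I$ prescribed roots. Hence

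$$\dim\ker M(f)\le\sum_{e=I}^{2I-1}(e+1-I)=\frac{I(I+1)}2.$$

It follows that $R\ge(3I^2+I)/2$, so $R/r\ge(3I+1)/4\ge\sqrt N/2$.

## 5. The initial approximation from perturbed data

In practice the moments are obtained by quadrature from measured values, so they contain errors. The exact root conditions of Section 4 may then fail. For positive weights they can be replaced by a linear LS problem.

Let $\mathbf m(f)=(m_0,\dots,m_{N-1})$ with $N=2I^2+3I-2$. Suppose that we know a real vector $\tilde{\mathbf m}$ with $\|\tilde{\mathbf m}-\mathbf m(f)\|\le\varepsilon$, and a compact set $\Theta\subset\Omega$ containing all the $\theta_i$. Let $\Theta_h\subset\Theta$ be a finite grid such that every point of $\Theta$ is within distance $h$ of it. We proceed in two steps.

1. Form the matrix $\tilde M$ from (4.1) using $\tilde{\mathbf m}$. Find a real unit vector $\tilde v\in\ker\tilde M$.
2. Over weights $w_\theta\ge0$, $\theta\in\Theta_h$, minimize
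$$\Big\|\sum_\theta w_\theta\,\mathbf m(g_\theta)-\tilde{\mathbf m}\Big\|^2+\Big(\sum_\theta w_\theta\,\|M(g_\theta)\tilde v\|\Big)^2.\tag{5.1}$$

Problem (5.1) is convex, and the grid is two-dimensional for every $I$.

**Theorem 5.1.** *Fix a sum (1.1) with all $c_i>0$ and all $\theta_i\in\Theta$. For any choice of $\tilde{\mathbf m}$, of $\tilde v$ and of the minimizer $w$, the measure $\tilde\mu=\sum w_\theta\delta_\theta$ converges weakly to $\sum c_i\delta_{\theta_i}$ as $\varepsilon,h\to0$.*

**Proof.** It suffices to show that every sequence with $\varepsilon,h\to0$ has a subsequence along which this convergence holds. Pass to a subsequence with $\tilde v\to v$. Then $\|v\|=1$ and $M(f)v=0$, so $M(g_i)v=0$ for all $i$ by Theorem 4.1.

Placing each weight $c_i$ at a grid point nearest to $\theta_i$ makes (5.1) tend to zero. Hence the minimum tends to zero as well. In particular, the total mass of $\tilde\mu$ tends to $m_0$. Along a further subsequence, $\tilde\mu$ converges weakly to a non-negative measure $\mu$ on $\Theta$. Since $\|M(g_\theta)\tilde v\|\to\|M(g_\theta)v\|$ uniformly on $\Theta$,

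$$\int\mathbf m(g_\theta)\,d\mu=\mathbf m(f),\qquad\int\|M(g_\theta)v\|\,d\mu=0.$$

By the second identity, $\mu$ is carried by the at most $2I-1$ points with $L_vg_\theta=0$. By the first, its weights solve the linear system in Step 4 of Section 4. That system has a unique solution, so $\mu=\sum c_i\delta_{\theta_i}$. □

Thus the computed weights gather near the true pairs $(a_i,s_i)$, and the masses of the groups tend to the proportions $c_i$. They can serve as starting values for a descent method such as that of [1].

## 6. Conclusions

Allowing each normal component its own unknown width changes what Prony's method can do. From sampled values there is no additive scheme even for two components, and every Prony scheme has exponential size. From $2I^2+3I-2$ moments, the decomposition reduces to linear algebra and root finding for every sum of $I$ components. Up to a factor of order $\ln^2I$, no scheme of polynomial size can use fewer measurements of any kind.

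The lower bounds concern exact identities and matrices that are linear in fixed measurements. They do not exclude nonlinear or adaptive methods, or approximate ones such as quadrature followed by the procedure of Section 5. Theorem 5.1 gives no rate of convergence. High moments are sensitive to errors in the tails of a curve, and the performance of the method on measured sediments has not been tested here.
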